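\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\def\Var{{\rm Var}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\ind{\mathbf{1}}

\begin{document}
\allowdisplaybreaks
\centerline{\Large\bf MCMC Confidence Intervals at All Run Lengths}
\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(h)$ by the average $e_n$ of $h$ over $n$ steps of a simulated chain (see e.g.\ Brooks et al., 2011). Such an estimate needs an error bound. Since users watch that bound as the chain runs, and stop once it satisfies them, it should be valid at all run lengths together.

Error bounds usually come from a central limit theorem (CLT). Rosenthal (2017) used Chebyshev's inequality instead, assuming bounds on the variance and the bias. Jiang et al.\ (2020) then removed the bias assumption. Their Theorem~1 says that if a $\phi$-irreducible ergodic chain has $\limsup_n n\Var(e_n)\le B^2$, then $e_n\pm(1+\epsilon)B/\sqrt{n\alpha}$ has asymptotic coverage at least $1-\alpha$ from almost every initial state. For these chains a CLT does in fact hold, since tightness of $\sqrt n(e_n-\pi(h))$ implies one. This was shown by Chen (1999, Theorem II.3.1) for square-integrable $h$, and by Brown et al.\ (2026, Theorem 2.1) for integrable $h$; see Peligrad (2022) for a wider class of stationary chains. The multiplier $\alpha^{-1/2}$ can therefore be replaced by the normal quantile. All of these results concern a single run length, chosen in advance.

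Intervals which hold at all sample sizes simultaneously are called confidence sequences (Darling and Robbins, 1967; Robbins, 1970; Howard et al., 2021). Wang and Ramdas (2023) constructed them from a variance bound, for data with constant conditional mean, a property that MCMC output lacks. Asymptotic versions were developed by Waudby-Smith et al.\ (2024), and extended to time series and MCMC by Ge and Liu (2026). That extension uses a strong invariance principle, which is proved assuming more than two moments and a quantitative decay of dependence. Robust block estimators for mixing data (Lerasle and Oliveira, 2011) pay one mixing coefficient per block, and these payments need not be summable over an unbounded run.

This paper shows that no such further assumptions are needed. Under the hypotheses of Jiang et al.\ (2020), we construct intervals which contain $\pi(h)$ \emph{for all $n\ge m$ simultaneously}, with asymptotic probability at least $1-\alpha$. Up to a factor $1+\epsilon$, they have the widths of Robbins' confidence sequence for independent \emph{normal} data. We also replace irreducibility by a weaker condition, under which the CLT can be false. Section~2 gives this result (Theorem~1), and Section~3 gives a non-asymptotic version. In Section~4 we derive our condition from a variance bound, and find that the bias is then automatically $o(n^{-1/2})$. Section~5 completes the proofs of the coverage bounds. Section~6 shows by examples that the intervals cannot be centred at $e_n$, that their iterated-logarithm constant is optimal, and that some condition in place of irreducibility is necessary. Section~7 is a summary.

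We borrow the influence function of Catoni (2012), applied to batch means as in Minsker (2019). The batches overlap, as in Meketon and Schmeiser (1984), and we separate them by the convexity argument of Hoeffding (1963). Run lengths are combined by the mixtures of Robbins (1970). The new step is to charge a penalty, inside a supermartingale, for each batch that starts in a poorly mixing state. One application of the ergodic theorem then pays for all batches at all scales, so no mixing rate is required.

\section{Asymptotic Time-Uniform Confidence Intervals}

Let $\{X_n\}$ be a Markov chain on a Polish space $\X$, with kernel $P$ and stationary distribution $\pi$. We call it \emph{ergodic} if its stationary version is ergodic in the sense of Birkhoff's theorem; this does not require irreducibility. Write $P_\nu$, $E_\nu$ and $\Var_\nu$ when $X_0\sim\nu$, and $P_x$, $E_x$ when $X_0=x$. Let $\pi(|h|)<\infty$, and put
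$$\mu=\pi(h),\qquad S_n=\sum_{i=1}^n h(X_i),\qquad e_n=S_n/n .$$
For a given $B>0$, our assumption is the following.

\medskip\noindent\textbf{Condition (V):} For $\pi$-a.e.\ $x$, the laws of $\sqrt n(e_n-\mu)$ under $P_x$ are tight, and each of their weak limit points has mean $0$ and variance at most $B^2$.

\medskip
The limit points need not be normal, and there may be many of them. Theorem~3 below shows that \emph{the hypotheses of Theorem~1 of Jiang et al.\ (2020) imply (V)}. We next describe the widths that we allow.

\medskip\noindent\textbf{Definition:} Let $0<\alpha<1$. A function $z:[1,\infty)\to(0,\infty)$ is \emph{$\alpha$-admissible} if there are a probability measure $F$ on $(0,\infty)$ and a number $\kappa\in(0,1]$ such that, for all $t\ge1$,
\begin{equation}\label{adm}
\int_{\Lambda_t}\cosh\big(\ell\sqrt t\,z(t)\big)\,e^{-\ell^2t/2}\,F(d\ell)\ \ge\ \frac1\alpha,
\qquad \Lambda_t:=\Big[\frac{\kappa z(t)}{\sqrt t},\,\frac1\kappa\Big].
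\end{equation}

This is Robbins' mixture inequality, with very small and very large $\ell$ left out. The integrand is at most $e^{z(t)^2/2}$, so necessarily $z(t)^2\ge2\log(1/\alpha)$.

We now define the estimator. Given $0<\epsilon\le1$, put
\begin{gather*}
\delta=\epsilon/10,\qquad v=(1+\delta)^{-2},\qquad s=(1-v)/4,\\
\gamma=\min\Big\{\frac s{32},\ \frac\kappa4,\ \kappa\sqrt{\delta^3\log(1/\alpha)/3}\Big\},
\qquad \eta=s\gamma^2,\qquad m_0=\frac1{\delta\gamma^2\kappa^2}.
\end{gather*}
None of these depends on the chain. Let $\psi$ be the odd function with $\psi(y)=-\log(1-y+y^2/2)$ for $0\le y\le1$, and $\psi(y)=\log2$ for $y\ge1$.

Fix the time $m\ge m_0$ at which monitoring begins. Divide the run into \emph{epochs} $(n_{k-1},n_k]$, where $n_0=0$, $n_1=m$ and $n_{k+1}=\lceil(1+\delta)n_k\rceil$ for $k\ge1$. Let $A(n,b)$ be the set of $i$ such that the batch $\{i+1,\dots,i+b\}$ lies within a single epoch that has ended by time $n$. Set
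$$Z_{i,b}(\theta)=\frac{S_{i+b}-S_i-b\theta}{(1+\delta)B\sqrt b},\qquad
U_{n,b}(\theta)=\frac1b\sum_{i\in A(n,b)}\psi\big(\gamma Z_{i,b}(\theta)\big).$$
For $n\ge m$, with $t=n/m$ and $b(\ell)=\lceil\gamma^2m/\ell^2\rceil$, let $\hat e_{m,n}$ be the smallest zero of
$$\Psi_n(\theta)=\int_{\Lambda_t}U_{n,b(\ell)}(\theta)\,\sinh\big(\ell\sqrt t\,z(t)\big)\,e^{-\ell^2t/2}\,F(d\ell).$$
Only finitely many batch lengths occur here, and each has $A(n,b)\ne\emptyset$ by (\ref{count}) below. So $\Psi_n$ is continuous and non-increasing, and takes both signs, and $\hat e_{m,n}$ is well defined. (For $m<m_0$, put $\hat e_{m,n}=e_n$.) Our intervals are
$$I_{m,n}=(\hat e_{m,n}-w_n,\ \hat e_{m,n}+w_n),\qquad w_n=(1+\epsilon)\,B\,z(n/m)/\sqrt n .$$

\medskip\noindent\textbf{Theorem~1:} Suppose the chain is ergodic and satisfies (V). Then for any $0<\alpha<1$, any $\alpha$-admissible $z$ and any $0<\epsilon\le1$, and for $\pi$-a.e.\ initial state $x$,
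$$\liminf_{m\to\infty}P_x\big[\pi(h)\in I_{m,n}\ \text{ for all } n\ge m\big]\ \ge\ 1-\alpha .$$

\begin{proof}
Direct computation gives
$$|\psi|\le\log2,\qquad e^{\psi(y)}\le1+y+y^2/2,\qquad 0\le1-\psi'(y)\le\min(1,y^2).$$
Define
$$\psi^*(y)=\sup_{|a|\le\gamma}\{\psi(y+a)-a\},\qquad f_\pm(y)=\exp\psi^*(\pm\gamma y).$$
Then $\psi^*$ is $1$-Lipschitz and $|\psi^*|\le1$, so $f_\pm$ are $1$-Lipschitz with values in $[0,3]$. The bound on $\psi'$ gives $\psi^*(y)\le\psi(y)+r$, where $r=\gamma\min\{1,(|y|+\gamma)^2\}$. Using $e^\psi\le2$ and $e^r\le1+2r$, we obtain
$$e^{\psi^*(y)}\ \le\ 1+y+y^2/2+8\gamma(y^2+\gamma^2).$$
Since $v/2=\frac12-2s$ and $16\gamma\le s/2$, any $Y$ with mean $0$ and variance at most $v$ satisfies
\begin{equation}\label{one}
Ef_\pm(Y)\ \le\ 1+v\gamma^2/2+16\gamma^3\ \le\ 1+(\tfrac12-s)\gamma^2-\eta/2 .
\end{equation}

Call a measurable set $G\subseteq\X$ \emph{$m$-good} if, for both signs,
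\begin{equation}\label{good}
E_xf_\pm\big(Z_{0,b}(\mu)\big)\ \le\ 1+(\tfrac12-s)\gamma^2
\quad\text{for all $x\in G$ and $b\ge\gamma^2\kappa^2m$.}
\end{equation}
By (V) and (\ref{one}), for $\pi$-a.e.\ $x$ the inequality in (\ref{good}) holds for all sufficiently large $b$. Hence there is a single set $G$, with $\pi(G^c)<\eta$, which is $m$-good for all large $m$. Let
$$\Omega_m(G)=\Big\{\sum_{i=0}^{n-1}\ind(X_i\notin G)\le\eta n\ \text{ for all } n\ge m\Big\}.$$
By the ergodic theorem, $P_x(\Omega_m(G))\to1$ for $\pi$-a.e.\ $x$. Theorem~4 in Section~5 bounds the probability of ever missing $\mu$ by $\alpha+P_x(\Omega_m(G)^c)$, which gives the result.
\end{proof}

In particular, the guarantee applies at any random run length $N\ge m$, however it is chosen. Here are three choices of width.

\medskip\noindent\textbf{Corollary~1:} The conclusion of Theorem~1 holds for each of the following.
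\begin{itemize}
\item[(i)] $z(t)=\sqrt{2t\log(2/\alpha)}$. At $n=m$ this replaces $\alpha^{-1/2}$ by $\sqrt{2\log(2/\alpha)}$.
\item[(ii)] Robbins' normal mixture boundary, for any $\rho>0$:
$$z_\rho(t)=\sqrt{(1+\rho/t)\big(\log(1+t/\rho)+2\log(1/\alpha)\big)} .$$
\item[(iii)] For any $q>1$, a function $z$ with $z(t)\sim q\sqrt{2\log\log t}$ as $t\to\infty$.
\end{itemize}

\begin{proof}
For (i), let $F$ be the point mass at $\sqrt{2\log(2/\alpha)}$, and take $\kappa$ small.

For (ii), it suffices to show that $z=cz_\rho$ is admissible for every $c>1$, since $c$ can be absorbed into $1+\epsilon$. Let $F$ be the law of $|N(0,1/\rho)|$, and put $M=z(t)\sqrt{t/(t+\rho)}$. Taken over all $\ell>0$, the integral in (\ref{adm}) equals $\sqrt{\rho/(t+\rho)}\,e^{M^2/2}\ge\alpha^{-c^2}$. After normalisation, the measure being integrated is the law of $|Y|/\sqrt{t+\rho}$ with $Y\sim N(M,1)$. Since $M/\sqrt{t+\rho}$ is bounded on $t\ge1$, its mass above $1/\kappa$ tends to $0$ as $\kappa\to0$, uniformly in $t$. Its mass below $\kappa z(t)/\sqrt t$ is at most $P(|Y|<\kappa(1+\rho)M)$, which tends to $0$ uniformly in $M$. So for small $\kappa$, every $\Lambda_t$ carries a fraction at least $\alpha^{c^2-1}$ of the integral.

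For (iii), let $p_k$ ($k\ge0$) be probabilities proportional to $(k+1)^{-q}$, and let $z_k^2=2\log(2/(\alpha p_k))$. Give mass $p_k$ to $\ell_k=z_kq^{-(k+1)/2}$, and put $z(t)=\sqrt q\,z_k$ for $q^k\le t<q^{k+1}$. For such $t$ we have $z_k/\sqrt q\le\ell_k\sqrt t\le z_k$. Hence $\ell_k\in\Lambda_t$ if $\kappa\le1/q$ and $1/\kappa\ge\sup_k\ell_k$. This atom alone contributes at least $p_ke^{z_k^2/2}/2=1/\alpha$ to (\ref{adm}).
\end{proof}

To illustrate, take $\alpha=0.05$ and $\rho=0.12$. Apart from the factor $1+\epsilon$, the multiplier of $B/\sqrt n$ in Jiang et al.\ (2020) is $4.47$, for one run length. That in (i) is $2.72$ at $n=m$, and those in (ii) are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n/m$ & $1$ & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^5$\\ \hline
$z_\rho(n/m)$ & 3.04 & 3.25 & 3.57 & 3.88 & 4.16 & 4.43\\ \hline
\end{tabular}
\end{center}
So our intervals, which hold simultaneously for all $n\ge m$, are narrower than the Chebyshev interval over the whole range $m\le n\le10^5m$.

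\medskip\noindent\textbf{Remark.} For an irreducible chain and one run length fixed in advance, the CLT multiplier $1.96$ is smaller than ours. The gain for such chains is the simultaneous coverage. As in Jiang et al.\ (2020), $B$ must be supplied. Also, $\gamma$ was chosen to keep the proof short; it is very small, so the required $m$ may be very large.

\section{Non-asymptotic Time-Uniform Confidence Intervals}

The same intervals satisfy a bound at each fixed $m$. For an initial distribution $\nu$, let $d_k(\nu)$ be the total variation distance between the laws of the sequence $(h(X_i))_{i>k}$ under $P_\nu$ and under $P_\pi$. It is non-increasing in $k$, and
$$d_k(x)\ \le\ \|P^k(x,\cdot)-\pi\|.$$
Put $\beta_k=\int d_k(x)\,\pi(dx)$.

\bigskip\noindent\textbf{Theorem~2:} Let $\alpha$, $z$ and $\epsilon$ be as in Theorem~1. There is $C<\infty$, depending only on $\alpha$, $\epsilon$ and $\kappa$, with the following property. If $n\Var_\pi(e_n)\le B^2$ for all $n$, and the initial distribution satisfies $\nu\le D\pi$, then for all $m,k\ge1$,
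$$P_\nu\big[\pi(h)\in I_{m,n}\ \text{ for all } n\ge m\big]\ \ge\ 1-\alpha-CD\,(\beta_k+k/m).$$

\begin{proof}
Put $\tau=\eta/2$ and $b_0=\gamma^2\kappa^2m$. We may assume that $m\ge m_0$ and $k/b_0\le\tau^2/9$, since otherwise the claim is trivial for large $C$. Let $R=(S_k-k\mu)/(B\sqrt{b_0})$, so that $E_\pi R^2\le k/b_0$, and let
$$G=\{x:\ d_k(x)\le\tau/9,\ \ E_xR^2\le\tau^2/9\}.$$
For $b\ge b_0$, the variable $Z=Z_{0,b}(\mu)$ differs by at most $|R|$ from a function of $(h(X_i))_{i>k}$. Hence for $x\in G$,
$$E_xf_\pm(Z)-E_\pi f_\pm(Z)\ \le\ E_x|R|+3d_k(x)+E_\pi|R|\ \le\ \tau .$$
Under $P_\pi$, $Z$ has mean $0$ and variance at most $v$, so (\ref{one}) shows that $G$ is $m$-good. By the maximal ergodic inequality and then Markov's inequality,
$$P_\nu(\Omega_m(G)^c)\ \le\ \frac{D\,\pi(G^c)}\eta\ \le\ \frac D\eta\Big(\frac{9\beta_k}\tau+\frac{9k}{\tau^2b_0}\Big).$$
Now apply Theorem~4.
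\end{proof}

Although the horizon is infinite, only one mixing coefficient appears, and no summability is needed. The constant $D$ multiplies the remainder but not $\alpha$.

\section{Variance Bounds and MCMC Bias}

We now verify (V). The variance may be computed in stationarity, as in the proof of Theorem~1 of Jiang et al.\ (2020), or from a fixed initial state, as in their simulations.

\bigskip\noindent\textbf{Theorem~3:} Let the chain be ergodic. Suppose some initial distribution $\nu$ (possibly $\pi$) has $d_k(\nu)\to0$ and $\limsup_nn\Var_\nu(e_n)\le B^2$. Then
$$E_\nu(e_n)-\pi(h)=o(n^{-1/2}).$$
If also $d_k(x)\to0$ for $\pi$-a.e.\ $x$, then (V) holds.

\begin{proof}
Put $a_n=E_\nu S_n$ and $Y_n=(S_n-a_n)/\sqrt n$, for large $n$. Under $P_\nu$ the $Y_n$ are centred with $\limsup E_\nu Y_n^2\le B^2$. So they are tight, and their limit points have mean $0$ and variance at most $B^2$.

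For fixed $k$, the variable $Y_n-S_k/\sqrt n$ is a function of $(h(X_i))_{i>k}$, and $S_k/\sqrt n\to0$. Hence for Lipschitz $f$ with values in $[0,1]$,
$$\limsup_n|E_\nu f(Y_n)-E_\pi f(Y_n)|\ \le\ d_k(\nu).$$
Letting $k\to\infty$, we see that $Y_n$ is tight under $P_\pi$, with the same limit points. The same argument transfers this to $P_x$ whenever $d_k(x)\to0$.

Now work under $P_\pi$, where $Y_n'=(S_{2n}-S_n-a_n)/\sqrt n$ has the same law as $Y_n$. We have
$$Y_n+Y_n'-\sqrt2\,Y_{2n}\ =\ (a_{2n}-2a_n)/\sqrt n\ =:\ r_n .$$
Every subsequence has a further subsequence along which $(Y_n,Y_n',Y_{2n})$ converges in law. The three limits have mean $0$, so the constants $r_n$ tend to $0$. Tightness and the ergodic theorem also give $a_n/n\to\mu$. Therefore, by telescoping,
$$\mu-\frac{a_n}n\ =\ \sum_{j\ge0}\frac{r_{2^jn}}{2\sqrt{2^jn}}\ =\ o(n^{-1/2}).$$
This is the bias bound. It gives $\sqrt n(e_n-\mu)-Y_n\to0$, and (V) follows.
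\end{proof}

A $\phi$-irreducible aperiodic chain with stationary distribution $\pi$ is ergodic, and has $\|P^k(x,\cdot)-\pi\|\to0$ for $\pi$-a.e.\ $x$ (Roberts and Rosenthal, 2004, Theorem~4). So Theorem~1 covers every chain in the main theorem of Jiang et al.\ (2020).

It covers others too. Bradley (1989) constructed a stationary finite-valued sequence $\{\xi_n\}$ which is pairwise independent and absolutely regular, but fails the CLT. Take $X_n=(\xi_n,\xi_{n-1},\dots)$ and $h(X_n)=\xi_n$. Then $n\Var_\pi(e_n)$ is constant, and $\beta_k\to0$, whence $d_k(x)\to0$ almost everywhere by monotonicity. So Theorems~1 and~2 apply although there is no CLT. Condition (V) is also immediate if the variance and bias assumptions of Rosenthal (2017) hold from a.e.\ $x$ with a common bound $B$, or if a CLT with variance at most $B^2$ holds from a.e.\ $x$ (see e.g.\ Cuny and Peligrad, 2012).

\section{Paying for Poorly Mixing States}

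The following result was used in Sections~2 and~3. It assumes neither ergodicity nor (V).

\bigskip\noindent\textbf{Theorem~4:} Let $m\ge m_0$, and let $G$ be $m$-good. Then for every initial distribution $\nu$,
$$P_\nu\big[\mu\notin I_{m,n}\ \text{ for some } n\ge m\big]\ \le\ \alpha+P_\nu(\Omega_m(G)^c).$$

\begin{proof}
For $0<\ell\le1/\kappa$, write $b=b(\ell)$ and $\lambda=\gamma/\sqrt b$. Since $\gamma^2m/\ell^2\ge\gamma^2\kappa^2m\ge1/\delta$, we have
\begin{equation}\label{lam}
\gamma^2\kappa^2m\le b\le(1+\delta)\gamma^2m/\ell^2,\qquad
(1-\delta)\,\ell/\sqrt m\ \le\ \lambda\ \le\ \ell/\sqrt m .
\end{equation}

\emph{Step 1: a supermartingale.} Let $\F_i=\sigma(X_0,\dots,X_i)$, and define the penalised batch scores
$$W^\pm_{i,b}=\psi^*\big(\pm\gamma Z_{i,b}(\mu)\big)-\ind(X_i\notin G).$$
We claim that
\begin{equation}\label{batch}
E_\nu\big[\exp W^\pm_{i,b}\,\big|\,\F_i\big]\ \le\ \exp\big((\tfrac12-s)\gamma^2\big).
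\end{equation}
If $X_i\in G$, this follows from (\ref{good}) and the Markov property. If $X_i\notin G$, then $W^\pm_{i,b}\le0$, because $\psi^*\le1$.

Consider the batches within the epoch $(n_{k-1},n_k]$, and sort their starting points $i$ by residue $r$ modulo $b$. Let $T_r$ be the sum of $W^\pm_{i,b}$ over class $r$, an empty sum being $0$. The batches in one class are disjoint, and there are at most $(n_k-n_{k-1})/b$ of them. So convexity, and then repeated use of (\ref{batch}), give
$$E_\nu\Big[\exp\Big(\frac1b\sum_rT_r\Big)\Big|\F_{n_{k-1}}\Big]
\le\frac1b\sum_rE_\nu\big[e^{T_r}\big|\F_{n_{k-1}}\big]
\le\exp\big((\tfrac12-s)\lambda^2(n_k-n_{k-1})\big).$$
It follows that
$$N_k=\int_{(0,1/\kappa]}\frac12\sum_\pm\exp\Big(\frac1b\sum_{i\in A(n_k,b)}W^\pm_{i,b}-(\tfrac12-s)\lambda^2n_k\Big)F(d\ell)$$
is a non-negative $(\F_{n_k})$-supermartingale with $N_0\le1$. By Ville's maximal inequality, $P_\nu(\sup_kN_k\ge1/\alpha)\le\alpha$. It now suffices to show that on the event
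$$H=\Omega_m(G)\cap\{\sup\nolimits_kN_k<1/\alpha\},$$
every $I_{m,n}$ contains $\mu$.

\emph{Step 2: removing the penalty.} Fix $n\ge m$, and choose $k$ with $n_k\le n<n_{k+1}$, so that $A(n,b)=A(n_k,b)$. Write $t=n/m$ and $z=z(t)$. On $\Omega_m(G)$, the penalties in the exponent of $N_k$ total at most $\eta n_k/b=s\lambda^2n_k$, for every $\ell$ at once. Also $\lambda^2n_k\le\ell^2t$ by (\ref{lam}). Hence on $H$,
\begin{equation}\label{low}
\frac1\alpha\ >\ \int_{\Lambda_t}\frac12\sum_\pm\exp\Big(\frac1b\sum_{i\in A(n,b)}\psi^*\big(\pm\gamma Z_{i,b}(\mu)\big)\Big)e^{-\ell^2t/2}F(d\ell).
\end{equation}

\emph{Step 3: counting batches.} Let $\ell\in\Lambda_t$. By (\ref{lam}), $z^2\ge2\log(1/\alpha)$ and the choice of $\gamma$,
\begin{equation}\label{short}
b\ \le\ \frac{2\gamma^2n}{\kappa^2z^2}\ \le\ \frac{\delta^3n}3 .
\end{equation}
The completed epochs have total length $n_k\ge(1-\delta)n$. Those ending by time $\delta n$ have total length at most $\delta n$. At most $1+\log(1/\delta)/\log(1+\delta)\le3/\delta^2$ of them end later, and an epoch of length $L$ contains at least $L-b$ batches. Therefore
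\begin{equation}\label{count}
|A(n,b)|\ \ge\ (1-3\delta)\,n .
\end{equation}

\emph{Step 4: locating the zero of $\Psi_n$.} For $\ell\in\Lambda_t$, put $a=\gamma\sqrt b\,w_n/((1+\delta)B)$, so that
$$\gamma Z_{i,b}(\mu+w_n)=\gamma Z_{i,b}(\mu)-a .$$
By (\ref{short}), $a\le2\sqrt2\,\gamma^2/\kappa\le\gamma$. The definition of $\psi^*$ and the oddness of $\psi$ then give, for both signs,
$$\psi^*\big(\pm\gamma Z_{i,b}(\mu)\big)\ \ge\ \pm\Big\{\psi\big(\gamma Z_{i,b}(\mu+w_n)\big)+a\Big\}.$$
So the average of the two exponentials in (\ref{low}) is at least $\cosh(U+y)$, where $U=U_{n,b}(\mu+w_n)$ and $y=a|A(n,b)|/b$. By (\ref{lam}) and (\ref{count}),
$$y\ \ge\ \frac{(1-\delta)(1-3\delta)(1+10\delta)}{1+\delta}\,\ell\sqrt t\,z\ \ge\ \ell\sqrt t\,z\ =:\ y_0 .$$
Since $\cosh$ lies above its tangent at $y_0>0$,
$$\cosh(U+y)\ \ge\ \cosh y_0+U\sinh y_0 .$$
Inserting this in (\ref{low}) and using (\ref{adm}) gives $1/\alpha>1/\alpha+\Psi_n(\mu+w_n)$. That is, $\Psi_n(\mu+w_n)<0$.

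In the same way, with $U'=U_{n,b}(\mu-w_n)$, the average in (\ref{low}) is at least $\cosh(U'-y)\ge\cosh y_0-U'\sinh y_0$. This gives $\Psi_n(\mu-w_n)>0$. As $\Psi_n$ is non-increasing, all of its zeros lie in $(\mu-w_n,\mu+w_n)$. Thus $\mu\in I_{m,n}$ on $H$.
\end{proof}

\section{Examples Showing Sharpness}

Two of our examples use the following bound. Suppose $Y_i=u(X_i)-u(X_{i-1})$ for a stationary chain, where $0\le u\le cL$ and $|Y_i|\le c$. Suppose also that $u(X_i)$ and $Y_i$ both vanish outside an event of probability $p$. Using Minkowski's inequality for $n\le L$, and telescoping for $n>L$,
\begin{equation}\label{loop}
E(Y_1+\dots+Y_n)^2\ \le\ 2pc^2\min(n,L)^2 .
\end{equation}

\subsection{A Chain Where the Usual Estimator Fails}

Take a state $0$ and, for each $j\ge3$, a loop of states $(j,1),\dots,(j,2^{j+1})$. From $0$, the chain enters loop $j$ with probability $p_j=4^{-j}/\log j$, and otherwise stays at $0$. It traverses each loop in order and then returns to $0$. This chain is irreducible, aperiodic and positive recurrent. Let $h(0)=0$, and let $h$ equal $1$ on the first half of each loop and $-1$ on the second half. Then $\mu=0$, and
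$$S_n=u(X_n)-u(X_0),\qquad u(0)=0,\quad u(j,i)=\min(i,2^{j+1}-i).$$

Let $u_j$ be the restriction of $u$ to loop $j$. These functions are non-negative with disjoint supports, so $S_n^2\le\sum_j(u_j(X_n)-u_j(X_0))^2$. Loop $j$ has stationary probability at most $2^{j+1}p_j$. Hence by (\ref{loop}),
$$n\Var_\pi(e_n)\ \le\ \sum_{j\ge3}\frac4{\log j}\min\Big(\frac n{2^j},\frac{2^j}n\Big)\ \to\ 0 .$$
So the hypotheses of Jiang et al.\ (2020) hold for every $B>0$.

Let $H_k=2^j$ if loop $j$ is entered from the $k$th visit to $0$, and $H_k=0$ if no loop is entered. The $H_k$ are i.i.d. For each $c>0$, the number of $k$ with $ck\log k<4^j$ is of order $4^j/j$. Since $\sum_j1/(j\log j)=\infty$, we get $\sum_kP(H_k^2>ck\log k)=\infty$. So $H_k^2>ck\log k$ infinitely often, almost surely. By the law of large numbers, the height $H_k$ is reached at a time $O(k)$. Thus, from every initial state,
$$\limsup_{n\to\infty}\sqrt{n/\log n}\ |e_n-\mu|=\infty\quad\text{a.s.}$$

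Intervals centred at $e_n$, with the widths in Corollary~1(ii) or (iii), therefore have simultaneous coverage \emph{zero} for every $m$. In particular, Theorem~1 cannot be obtained from a strong invariance principle for $S_n$. The vanishing variance is inessential: adding independent random signs to the $h(X_i)$ makes $n\Var_\pi(e_n)\to1$, and leaves the last display unchanged.

\subsection{Independent Normal Draws}

The factor $q$ in Corollary~1(iii) cannot be taken below $1$. Lower bounds of this type go back to Farrell (1964); see also Duchi and Haque (2024). We include a short proof of the form we need. From now on, an \emph{estimator} $\hat\theta_n$ is any measurable function of $h(X_1),\dots,h(X_n)$.

\bigskip\noindent\textbf{Theorem~5:} Let the $X_i$ be i.i.d.\ $N(0,1)$, and let $h(x)=\theta+Bx$. For any estimators $\hat\theta_n$, and Lebesgue-a.e.\ $\theta$,
$$\limsup_{n\to\infty}\sqrt{n/(2\log\log n)}\ |\hat\theta_n-\theta|\ \ge\ B\quad\text{a.s.}$$

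\begin{proof}
Take $B=1$, and give $\theta$ a standard normal prior. Fix an integer $K>2$, and put $u_j=\sqrt{2K^{-j}\log j}$. Given the first $K^j$ values of $h$, the average $e_{K^{j+1}}$ is normal with variance at least $(1-1/K)^2/(K^j+1)$. So the conditional probability that
$$|e_{K^{j+1}}-\hat\theta_{K^j}|>(1-2/K)\,u_j$$
is at least $1/j$ for large $j$. By L\'evy's conditional Borel--Cantelli lemma, this occurs infinitely often. By the law of the iterated logarithm, $|e_{K^{j+1}}-\theta|\le2u_j/\sqrt K$ eventually. Hence the upper limit is at least $1-2/K-2/\sqrt K$. Let $K\to\infty$.
\end{proof}

\subsection{Chains Which Do Not Forget Their Start}

Finally, we find the exact price of assuming only ergodicity and a stationary variance bound. Part (a) is the usual dyadic argument; part (b) shows that no estimator does better.

\bigskip\noindent\textbf{Theorem~6:} Let $(z_n)$ be positive and non-decreasing, and put $\zeta_j=z_{2^j}$.
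\begin{itemize}
\item[(a)] Suppose $\sum_j\zeta_j^{-2}<\infty$, and let $n'$ be the largest power of $2$ not exceeding $n$. If $\limsup_nn\Var_\pi(e_n)<\infty$, then from $\pi$-a.e.\ initial state, almost surely $|e_{n'}-\mu|\le z_n/\sqrt n$ for all large $n$.
\item[(b)] Suppose $\sum_j\zeta_j^{-2}=\infty$. Then there are an ergodic chain and a bounded $h_0$, with $\pi(h_0)=0$ and $n\Var_\pi(e_n)\to0$, having the following property. For any estimators $\hat\theta_n$ and Lebesgue-a.e.\ $\theta$, if $h=h_0+\theta$, then from $\pi$-a.e.\ initial state, almost surely $|\hat\theta_n-\theta|>z_n/\sqrt n$ infinitely often.
\end{itemize}

\begin{proof}
For (a), Chebyshev's inequality gives $P_\pi(|e_{2^j}-\mu|>\zeta_j2^{-(j+1)/2})=O(\zeta_j^{-2})$. Apply the Borel--Cantelli lemma.

For (b), use only the indices $j\ge1$ with $\zeta_j\le j$; the series over these still diverges. Choose $p_j\in(0,1/8]$ with $\sum_jp_j=\infty$ and $p_j\zeta_j^2\to0$. Put $c_j=3\zeta_j2^{-j/2}$, so that $\sum_jc_j<\infty$.

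Our chain is a product of independent stationary components. Component $j$ has an idle state and one deterministic loop of $2^{j+2}$ states. It either stays idle or enters the loop, with the entry probability chosen to give the loop stationary probability $p_j$. Let $h_j$ be $0$ at the idle state, $c_j$ on the first half of the loop, and $-c_j$ on the second half. Put $h_0=\sum_jh_j$. Each component is mixing, so the product is ergodic. By (\ref{loop}) and independence,
$$\Var_\pi(S_n)\ \le\ 18\sum_jp_j\zeta_j^2\,2^{-j}\min(n,2^{j+1})^2\ =\ o(n).$$

Let $A_j$ be the event that $h_j=c_j$ at all of the times $1,\dots,2^j$. Let $O_j$ be the event that component $j$ is idle at all of these times. Then $P_\pi(A_j)\ge p_j/4$ and $P_\pi(O_j)\ge1-2p_j$. Let $Q$ be the product of Lebesgue measure for $\theta$ with $P_\pi$, and put $E_j=\{|\hat\theta_{2^j}-\theta|\le c_j/3\}$. It suffices to show that $T=\bigcap_{j\ge j_0}E_j$ is $Q$-null for every $j_0$.

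Suppose not. Approximating by finite disjoint unions of rectangles, we find a rectangle $C=I\times D$ with
$$Q(C)>0,\qquad Q(C\setminus T)\le Q(C)/100,$$
where $I$ is a bounded interval and $D$ depends on finitely many components. Choose a finite set $J$ of indices $j\ge j_0$, not involved in $D$, such that $c_j\le|I|/100$ for $j\in J$ and $1/8\le\sum_{j\in J}p_j\le1/4$. Put
$$R=\bigcap_{k\in J}O_k,\qquad R_j=A_j\cap\bigcap_{k\in J\setminus\{j\}}O_k\quad(j\in J).$$
The $R_j$ are disjoint, $P_\pi(R)\ge1/2$, and $P_\pi(R_j)/P_\pi(R)\ge p_j/4$.

The first $2^j$ values of $h$ have the same law for parameter $\theta$ given $D\cap R_j$ as for parameter $\theta+c_j$ given $D\cap R$. No estimate is within $c_j/3$ of both parameters. So $E_j^c$ is at least as likely in the first case as $E_j$ is in the second. Integrating over $\theta\in I$ and using $T\subseteq E_j$,
$$Q(C\cap R_j\cap E_j^c)\ \ge\ \frac{p_j}4\big[Q(C\cap R\cap T)-c_jP_\pi(D)\big]\ \ge\ \frac{p_j}4\,(0.48)\,Q(C).$$
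Summing over $j\in J$ gives $Q(C\setminus T)\ge0.015\,Q(C)$, a contradiction.
\end{proof}

Part (b) includes every $z_n=O(\sqrt{\log n})$. So for the widths in Corollary~1(ii) and (iii), Condition (V) cannot be replaced by the stationary variance bound alone, whatever the estimator. Moreover, the chain in (b) may be replaced by the deterministic shift on its path space, which is ergodic and has the same output. Then each coverage probability under $P_x$ is $0$ or $1$, and its lower limit is $0$. Thus even the single-run-length theorem of Jiang et al.\ (2020) needs some condition in place of irreducibility.

\section{Summary}

We have shown that the variance bound of Jiang et al.\ (2020) yields confidence intervals which are valid at all run lengths beyond a large initial one. Up to a factor $1+\epsilon$, they have the classical mixture widths for independent normal data, and they attain the optimal iterated-logarithm constant. They require no mixing rate, higher moment, bias bound or reversibility, and they apply to some non-irreducible chains with no CLT. A non-asymptotic version involves just one mixing coefficient. The usual average cannot serve as their centre. For general ergodic chains, an exact series test determines the attainable widths.

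\end{document}
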